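\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{Consistency of the Global Friedman--Rafsky Estimator\\
via Separated Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependency between features within a class is a natural criterion for feature
selection. Yasaei Sekeh and Hero estimate a lower bound on this dependency by
counting edges in one minimal spanning tree (MST), built after half of the
sample has been shuffled within classes. We give a short elementary proof of
their main theorem, that the estimator converges almost surely. The class
densities are arbitrary. We approximate them by histograms whose cells do not
touch. The tree then splits into one tree per cell, up to a bounded number of
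edges, and the expected count in each cell follows from symmetry. No Poisson
process, infinite spanning forest or earlier limit theorem for the MST is used.
\end{abstract}

\section{Introduction}

A filter method for feature selection discards features that are redundant
given the others. In multiclass problems this requires an estimate of the
dependency between two features given the class label. Yasaei Sekeh and Hero
\cite{SH} proposed one that avoids density estimation. They split the sample in
two, permute one feature within each class of the second half, and construct the
MST of all the resulting points. Their main result \cite[Theorem 2]{SH} gives the
almost sure limit of the normalized number of edges between an unshuffled class
and a shuffled class.

The proof sketched in \cite{SH} has three layers. A lemma derived from
\cite{GMI} gives the limiting density of the shuffled points. The sample is then
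replaced by a marked Poisson process. Finally the mean is evaluated by
Proposition 1 of Henze and Penrose \cite{HP}, which rests on the infinite minimal
spanning forest of Aldous and Steele \cite{AS}. A complete proof on these lines
must also deal with the fact that the shuffled points are dependent, since two of
them can carry the two features of a single observation.

We replace all three layers by one remark: a uniform point in a box has
independent coordinates. If the class densities are histograms and we condition
on the cell of every observation, then the points in a cell are independent and
uniform, \emph{whether or not they have been shuffled}. In the MST of $N$ such
points each pair is an edge with probability $2/N$, and this gives the limit.
One observation has a bounded effect on the count, which yields both the passage
to general densities and almost sure convergence. Beyond basic measure theory and
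probability, we quote only Kruskal's description of the MST and the
Azuma--Hoeffding inequality.

Section~\ref{RW} discusses earlier proofs and the ideas we borrow.
Section~\ref{GM} introduces the quantity to be estimated, and Section~\ref{Est}
proves the main theorem. Two examples follow in Section~\ref{Ex}, and a summary
in Section~\ref{Con}.

\section{Related Works}\label{RW}

Friedman and Rafsky (FR) \cite{FR} introduced the number of MST edges between two
samples as a test statistic. The symmetry argument that we use in each cell is
their computation of its null mean. Henze and Penrose \cite{HP} found the almost
sure limit for two arbitrary densities. Their argument was adapted to several
classes in \cite{SOH} and to a shuffled sample in \cite{GMI}. The bound on MST
degrees and the resulting bound on the effect of one point are classical; see
\cite{AS,HP}. We reprove both.

Arias-Castro and Pelletier \cite{AP} gave a simpler version of Proposition 1 of
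\cite{HP} under hypotheses on degrees and edge lengths. They refer to \cite{HP}
for these hypotheses in the case of the MST, and for the remainder of the proof.
Related limits have been proved for stabilizing graphs \cite{Bh}, for a
degree-normalized multi-sample statistic \cite{HS}, and recently for nearest
neighbor graphs with arbitrary densities \cite{Ath}. These four papers concern
independent samples, so they do not cover the shuffle.

The closest method is that of Yasaei Sekeh, Noshad, Moon and Hero \cite{SNMH}.
To obtain rates for two independent samples with H\"older densities, they compare
the FR statistic with its sum over the cells of a partition. They estimate the
expected number of edges that cross cell walls and introduce a dual MST. Our
Lemma~\ref{lem}(i) is a two-sided form of their comparison inequality. Passing
from piecewise constant densities to general ones by coupling is a standard
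device for Euclidean functionals \cite{BHH,St}. What we add is the use of
\emph{separated product} cells for this problem. The gaps bound the number of
crossing edges deterministically, and the product structure removes the
dependence created by the shuffle.

\section{Geometric Nonparametric Measure}\label{GM}

Let $U$ and $V$ be two features, scalar or vector valued, with $(U,V)\in\RR^d$.
The label $Y$ takes the value $\ell\in\{1,\dots,m\}$ with probability $p_\ell>0$.
Given $Y=\ell$, the pair $(U,V)$ has a Lebesgue density $f_\ell$, and $\pi_\ell$
denotes the product of its $U$-marginal and its $V$-marginal. Nothing is assumed
about smoothness, boundedness or support. With the convention $0/0=0$, put
\begin{equation}\label{delta}
f=\sum_\ell p_\ell f_\ell,\qquad \pi=\sum_\ell p_\ell\pi_\ell,\qquad
\delta_{zy}=\int\frac{f_z\,\pi_y}{f+\pi}.
\end{equation}
The conditional geometric mutual information \cite{GMI,SH} is
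\[
I(U;V|Y)=1-2\sum_\ell p_\ell\int H(f_\ell,\pi_\ell),\qquad
H(\alpha,\beta)=\frac{\alpha\beta}{\alpha+\beta}.
\]
The following bound \cite[Theorem 1]{SH} explains the interest of $\delta_{zy}$.
It is not needed later. Its proof is the convexity argument of \cite{SH}, written
with the familiar variational formula for a parallel sum.

\begin{theorem}\label{thm1}
$I(U;V|Y)\ge 1-2\sum_{z,y}p_zp_y\,\delta_{zy}$.
\end{theorem}

\noindent{\bf Proof:}
Since $H(\alpha,\beta)=\min_t\{t^2\alpha+(1-t)^2\beta\}$ for $\alpha,\beta\ge0$,
we have $\sum_\ell p_\ell H(f_\ell,\pi_\ell)\le H(f,\pi)$ pointwise. The right
side integrates to $\sum_{z,y}p_zp_y\delta_{zy}$. \hfill$\square$

\section{Estimation}\label{Est}

The data are $2n$ labeled observations of $(U,V)$. Given the labels they are
independent, and those of class $\ell$ have density $f_\ell$. The estimator of
\cite{SH} is as follows. Its random selection step is a random permutation within
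each class, as described in Sections 1 and 4 of that paper.

\medskip
\noindent{\bf Algorithm 1} (global FR estimator of $\delta_{zy}$).
\begin{enumerate}
\item Split the data into two halves of size $n$, independently of the features
given the labels. Let $n'_\ell$ and $n_\ell$ be the sizes of class $\ell$ in the
first and second half.
\item For each $\ell$, list class $\ell$ of the second half as $(U_k,V_k)$,
$1\le k\le n_\ell$. Independently draw a uniform permutation $\sigma_\ell$ and
replace these points by $(U_k,V_{\sigma_\ell(k)})$.
\item Let $S$ consist of the first half and the shuffled second half. Let $R$ be
the number of edges in the Euclidean MST of $S$ that join class $z$ of the first
half to class $y$ of the second.
\item Return $\widehat\delta_{zy}=nR/(2n'_zn_y)$.
\end{enumerate}

\begin{theorem}\label{thm2}
Suppose that $n'_\ell/n\to p_\ell$ and $n_\ell/n\to p_\ell$ for every $\ell$ as
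$n\to\infty$ (almost surely, if these sizes are random). Then for all classes $z$
and $y$, equal or not,
\[
\frac{n}{2\,n'_z\,n_y}\,R\longrightarrow\delta_{zy}\qquad\text{almost surely.}
\]
\end{theorem}

\noindent{\bf Proof:}
Color each point of $S$ by its half and its class. There are $2m$ colors, and $R$
counts the edges between two distinct colors, say $a$ and $b$. Define, with
coordinates indexed by colors,
\[
g=(p_1f_1,\dots,p_mf_m,\;p_1\pi_1,\dots,p_m\pi_m),\qquad
\Phi(t)=\frac{2t_at_b}{\sum_c t_c}\quad\text{for }t\in[0,\infty)^{2m}.
\]
As $\int\Phi(g)=2p_zp_y\delta_{zy}$, we must show that $R/n\to\int\Phi(g)$. The
function $\Phi$ is continuous and homogeneous of degree one. Away from the origin
its partial derivatives lie in $[-2,2]$, so
\begin{equation}\label{lip}
|\Phi(t)-\Phi(t')|\le 2\sum_c|t_c-t'_c|.
\end{equation}

The geometry we need is deterministic. For a finite colored set $A\subset\RR^d$
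with distinct pairwise distances, let $T(A)$ be its MST and $R(A)$ the number of
edges of $T(A)$ between colors $a$ and $b$.

\begin{lemma}\label{lem}
For every such set $A$ the following hold.
\begin{enumerate}
\item[(i)] If $A$ is partitioned into parts $A_i$ and exactly $j$ edges of $T(A)$
join different parts, then $|R(A)-\sum_iR(A_i)|\le j$.
\item[(ii)] Deleting one point changes $R(A)$ by at most $\Delta=3^d$.
\item[(iii)] If $A$ lies in a bounded set $B$ and $r>0$, the number of edges of
$T(A)$ of length at least $r$ is bounded in terms of $B$ and $r$ alone.
\end{enumerate}
\end{lemma}

\noindent{\it Proof of the lemma.}
By Kruskal's algorithm \cite{Kr}, $xx'$ is an edge of $T(A)$ if and only if no
path through points of $A$ joins $x$ to $x'$ in steps all shorter than $|x-x'|$.

(i) By this criterion, an edge of $T(A)$ with both ends in $A_i$ is an edge of
$T(A_i)$. The forest $\bigcup_iT(A_i)$ has no more edges than $T(A)$. It is
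therefore obtained from $T(A)$ by removing $j$ edges and adding at most $j$.

(ii) If $xx'$ and $xx''$ are edges, then $x'x''$ is the longest side of the
triangle, so the angle at $x$ is at least $60^\circ$. The open balls of radius
$1/2$ around the unit directions of the edges at $x$ are thus disjoint, and they
lie in a ball of radius $3/2$. Hence $x$ has degree at most $3^d$. Apply (i) to
$\{x\}$ and $A\setminus\{x\}$.

(iii) Partition $B$ into $K$ pieces of diameter less than $r$. An edge of length
at least $r$ joins two different pieces. No two such edges join the same two
pieces, since the longer could be bypassed through the shorter. So there are at
most $\binom K2$ of them. \hfill$\square$

\medskip
Call the labels, the split and the permutations the \emph{design}. For a fixed
design the shuffle only rearranges the $2nd$ scalar coordinates of the data.
Hence the points of $S$ have a joint density, and their distances are almost
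surely positive and distinct. Each observation contributes to at most two points
of $S$. If two samples with the same design differ in $j$ observations, we can
delete the at most $2j$ affected points from both. By Lemma~\ref{lem}(ii) their
counts $R$ and $R^*$ satisfy, almost surely,
\begin{equation}\label{stab}
|R-R^*|\le 4\Delta j.
\end{equation}

\medskip
\noindent{\it Step 1: reduction to the mean.}
Condition on the design and reveal the $2n$ observations one at a time. The $i$th
increment of the Doob martingale of $R$ is the conditional mean of $R-R^*$ given
the first $i$ observations, where $R^*$ is computed with the $i$th observation
replaced by an independent copy. By (\ref{stab}) it is at most $4\Delta$ in
absolute value. The Azuma--Hoeffding inequality \cite{Az} says that a sum of $k$
martingale differences bounded by $C$ exceeds $s$ in absolute value with
probability at most $2e^{-s^2/(2kC^2)}$. Thus
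\[
P\big(|R-\E[R\mid\text{design}]|>n^{2/3}\big)\le 2e^{-n^{1/3}/(64\Delta^2)}.
\]
By a union bound, a uniform permutation has at least $j=\lceil\sqrt n\,\rceil$
fixed points with probability at most $1/j!$. Both bounds are summable in $n$. By
the Borel--Cantelli lemma it therefore suffices to prove
\begin{equation}\label{mean}
\E R/n\longrightarrow\int\Phi(g)
\end{equation}
for every deterministic sequence of designs that has the stated class proportions
and $o(n)$ fixed points. Fix such a sequence.

\medskip
\noindent{\it Step 2: separated histograms.}
Take finitely many pairwise disjoint compact intervals of positive length, and
call any product of $d$ of them, repeats allowed, a \emph{cell}. Suppose that
every $f_\ell$ is constant on each cell and vanishes outside the cells. The same
is then true of every $\pi_\ell$, and so of $g$. The cells have bounded union and
are at positive distance from one another. Parts (i) and (iii) of
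Lemma~\ref{lem} give
\begin{equation}\label{split}
R=\sum_QR(S\cap Q)+O(1),
\end{equation}
where the sum is over cells and the error has a deterministic bound independent
of $n$.

Let $N_c(Q)$ be the number of points of color $c$ in $S\cap Q$, and let
$\mathbf N(Q)=(N_c(Q))_c$. Condition on the cell of every observation
\emph{before} the shuffle. All $2nd$ scalar coordinates are now independent, each
uniform on a known interval, and the shuffle only regroups them. Consequently it
is determined which points of $S$ lie in $Q$, and these points are independent
and uniform on $Q$, whatever their colors. If there are $N\ge2$ of them, each of
the $\binom N2$ pairs is equally likely to be among the $N-1$ edges of
$T(S\cap Q)$, so it is an edge with probability $2/N$. The conditional mean of
$R(S\cap Q)$ is therefore $2N_a(Q)N_b(Q)/N=\Phi(\mathbf N(Q))$. If $N\le1$, both
$R(S\cap Q)$ and $\Phi(\mathbf N(Q))$ vanish. Removing the conditioning, we get
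from (\ref{split})
\begin{equation}\label{cells}
\E R/n=\sum_Q\E\,\Phi\big(\mathbf N(Q)/n\big)+O(1/n).
\end{equation}

A point of class $\ell$ in the first half has density $f_\ell$. A shuffled point
$(U_k,V_{\sigma_\ell(k)})$ has density $\pi_\ell$ whenever $\sigma_\ell(k)\ne k$.
Hence $\E N_c(Q)/n\to\int_Qg_c$. Each point shares an observation with at most two
other points, so $N_c(Q)$, a sum of at most $n$ indicators, has variance at most
$3n$. Thus $\mathbf N(Q)/n\to\int_Qg$ in mean square, and (\ref{lip}) and
(\ref{cells}) yield
\[
\E R/n\longrightarrow\sum_Q\Phi\Big(\int_Qg\Big)=\int\Phi(g).
\]
The equality holds because $\Phi$ is homogeneous and $g$ is constant on each cell
and zero elsewhere.

\medskip
\noindent{\it Step 3: arbitrary densities.}
Given $\varepsilon>0$, choose densities $f^*_\ell$ as in Step 2 with
$\|f_\ell-f^*_\ell\|_1\le\varepsilon$ for all $\ell$. To do so, approximate the
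$f_\ell$ in $L^1$ by nonnegative step functions on a common finite cubic grid,
shrink the grid intervals slightly, and normalize. Independently for each
observation, couple it with an observation from the corresponding $f^*_\ell$ so
that the two differ with probability at most $\varepsilon$. Use the same design
for both samples. Then (\ref{stab}) gives
$|\E R-\E R^*|\le8\Delta n\varepsilon$.

Taking marginals does not increase $L^1$ distance, so
$\|\pi_\ell-\pi^*_\ell\|_1\le2\varepsilon$ and
$\sum_c\|g_c-g^*_c\|_1\le3\varepsilon$. By (\ref{lip}),
$|\int\Phi(g)-\int\Phi(g^*)|\le6\varepsilon$. Applying Step 2 to $R^*$, we find
\[
\limsup_{n\to\infty}\Big|\E R/n-\int\Phi(g)\Big|\le(8\Delta+6)\,\varepsilon.
\]
Letting $\varepsilon\to0$ gives (\ref{mean}), and Theorem~\ref{thm2} follows.
\hfill$\square$

\section{Examples}\label{Ex}

{\bf Order of the indices.}
In (\ref{delta}) the first index belongs to the unshuffled class. This is the
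order used in the proof in \cite{SH}. In the displayed statement of Theorem 2
there, the two indices are transposed, which should be read as a misprint because
$\delta$ need not be symmetric. For instance, take $p_1=p_2=\frac12$, let $f_1$ be
uniform on $[0,1]^2$, and let $f_2$ be uniform on
$[0,\frac12]^2\cup[\frac12,1]^2$. Then $\pi_1=\pi_2=f_1$, and $f+\pi$ equals $5/2$
on the support of $f_2$ and $3/2$ on the rest of the square. This gives
$\delta_{12}=8/15$ and $\delta_{21}=2/5$.

\medskip
\noindent{\bf Independent samples.}
Suppose that nothing is shuffled and that $n$ independent points come in finitely
many colors, color $c$ having density $h_c$ and limiting proportion $\lambda_c$.
The three steps apply with $g_c=\lambda_ch_c$, once the references to
permutations and marginals are dropped. For $a\ne b$ they give
\[
\frac Rn\longrightarrow
2\int\frac{\lambda_a\lambda_b\,h_ah_b}{\sum_c\lambda_ch_c}
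\qquad\text{almost surely.}
\]
So the same argument also proves the Henze--Penrose limit \cite[Theorem 2]{HP}
and its multiclass form \cite[Theorem 4]{SOH}.

\section{Conclusion}\label{Con}

We proved that the global FR estimator of \cite{SH} is strongly consistent for
arbitrary class densities, in every dimension and for any number of classes. For
separated histograms the limit is the null mean of Friedman and Rafsky summed over
cells, and the shuffle affects only the color counts. The bounded effect of one
observation carries this to the general case.

\end{document}
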